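# The Price of Many Treatments: A Square-Root Law for Learning Individualized Treatment Rules with Unknown Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Large treatment spaces often contain many versions of a few distinct therapies. Fusion methods are motivated by the hope that this redundancy reduces the number of patients needed to learn an Individualized Treatment Rule (ITR). We determine by how much it does. Suppose that $M$ treatments have linear effects in $p$ covariates and form $K$ unknown groups, with arbitrary sizes and no separation. We allow a broad class of known covariate distributions, including all isotropic log-concave ones. Up to logarithmic factors, the best trial needs $(Kp+M\sqrt p)/\varepsilon^2$ patients to learn an ITR with regret $\varepsilon$, and the minimax total regret of its $n$ participants is $\sqrt{(Kp+M\sqrt p)n}$. Thus a distinct treatment costs $p$ and a duplicate costs $\sqrt p$. One procedure attains both rates without knowing $K$, and it adapts to approximate groups at every resolution. If assignments do not depend on outcomes, the cost is $Mp/\varepsilon^2$ even with two groups. For learning the ITR, a single interim analysis closes this gap.

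## 1 Introduction

An ITR assigns a treatment to each patient on the basis of covariates. With $M$ treatments and $p$ covariates, separate regressions use $Mp$ parameters, which may be far more than a study can support. Ma, Zeng and Liu [1] observed that many treatments share a mechanism, and proposed to fuse their coefficient vectors. They proved that the estimator based on the true groups is a local minimizer of a penalized objective, provided that the groups are separated and each is well sampled.

These conditions leave out an important case. In the cancer study of [1], the treatment recommended to most patients forms a group by itself. A study that spreads its patients over all treatments gives such a treatment very few of them, and no other treatment can lend it information.

**Problem description.** We ask two questions. *(1) Without conditions on group sizes or separation, how many patients are needed to learn a nearly optimal ITR? (2) How much must those patients lose while the groups are being discovered?*

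Counting parameters suggests that the answer to (1) has order $Kp+M\log K$. We show that this is false. Each treatment must be checked against the possibility that it is new, and this check costs more than choosing among $K$ known groups. Question (2) is harder because the check must be made on patients for whom the treatment is nearly optimal.

**Related work and our method.** The methods in [1–4] group treatments using data that have already been collected. For adaptive assignment, linear bandit algorithms give total regret $\sqrt{Mpn}$ up to logarithms [5, 6]. General reductions to regression [7, 8] multiply the size of the model by the number of treatments, so they do not improve this rate. Clustering of bandits [9] groups users under a separation condition. Active clustering [10] recovers separated groups of vector-valued arms, and has no covariates or regret.

The quantity $\sqrt p$ is familiar from signal detection and honest confidence balls [11–13]. The closest work is that of Kong, Valiant and Brunskill [14]. For Gaussian covariates, they estimate the optimal *value* from about $M\sqrt p/\varepsilon^2$ patients and prove a nearly matching lower bound. They do not produce a rule or control the regret of participants. Foster, Krishnamurthy and Luo [15] use quadratic statistics for model selection in bandits, with regret growing at least like $n^{2/3}$ in their bounds.

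We borrow the quadratic statistic from this line of work. We combine it with optimistic assignment and with the separation of observations by confidence width used in [5]. Two further ideas give the optimal rate. First, selecting patients adaptively can destroy information in only a few covariate directions. Second, a larger exploration bonus for a few reference treatments makes them accurate exactly when their duplicates need them.

**Contribution.** (1) We determine the minimax regret of both the participants and the final ITR, for all $n,M,K,p$, up to logarithms. To our knowledge, the term $p^{1/4}\sqrt{Mn}$ in the total regret is new. (2) We give a procedure that attains these rates and competes with every exact or approximate grouping. (3) We show that groups give no worst-case benefit under nonadaptive assignment, whereas one interim analysis gives the full benefit for the final ITR. (4) For arbitrary covariate distributions, we obtain the same upper bound up to a polynomial in $K$.

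## 2 Methodology

Patients $t=1,\dots,n$ arrive with i.i.d. covariates $X_t\sim P$ in $\mathbb R^p$. A *design* chooses $A_t\in\{1,\dots,M\}$, $M\ge2$, using $X_t$, the earlier data and independent randomization. The outcome is
$$
Y_t=X_t^\top\beta_{A_t}+\epsilon_t. \tag{1}
$$
Given the past and $(X_t,A_t)$, the noise has a law that depends only on $(X_t,A_t)$ and satisfies $\mathbb E e^{s\epsilon_t}\le e^{s^2/2}$ for all $s$. Its variance is unknown and may vary. A linear main effect is absorbed into every $\beta_a$. We treat $P$ as known, as is appropriate when covariate records without outcomes are plentiful.

The value of a rule $D$ is $\mathcal V(D)=\mathbb E[X^\top\beta_{D(X)}]$. The regrets of the participants and of the final rule $\widehat D$ are
$$
R_n=\sum_{t=1}^n\Big(\max_aX_t^\top\beta_a-X_t^\top\beta_{A_t}\Big),\qquad r_n=\max_D\mathcal V(D)-\mathcal V(\widehat D).
$$
Taking $\widehat D$ to be the rule used at a uniformly random time gives $\mathbb Er_n=\mathbb ER_n/n$.

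We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_W^2=x^\top Wx$, and $\Pi_E$ for orthogonal projection onto $E$. Group structure is measured by
$$
\rho_K=\min_{\mathcal G}\ \max\{\|\beta_a-\beta_b\|:\ a,b\text{ lie in the same group of }\mathcal G\},
$$
where $\mathcal G$ ranges over partitions into at most $K$ groups. The model of [1] has $\rho_K=0$.

Suppose that $N$ patients receive treatment $a$, the $i$th because the covariates fall in a set $\mathcal R_i$. Define
$$
S=\sum_iY_iX_i,\quad Q=\sum_iY_i^2\|X_i\|^2,\quad G=\sum_i\mathbb E[XX^\top\mid X\in\mathcal R_i],\quad T(\theta)=\|S-G\theta\|^2-Q. \tag{2}
$$
The squared noise in $S$ has order $Np$. Subtracting $Q$ leaves fluctuations of order $N\sqrt p$. A proposed vector $\theta$ can therefore be checked with far fewer patients than are needed to estimate $\beta_a$.

The check says little in directions where $G$ is small. Such directions occur, for example, when $a$ is competitive only near the boundary between two other treatments. We therefore record a *certificate* $(\theta_a,E_a,\eta_a)$, where $E_a$ is a subspace of low dimension. It is *valid* if
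$$
\|\Pi_{E_a^\perp}(\beta_a-\theta_a)\|\le\eta_a. \tag{3}
$$
The remaining component in $E_a$ is learned by a small ridge regression.

## 3 Algorithm for optimistic fusion

Let $\Lambda=\log(2nMp)$ and $L=\lceil C_0\Lambda\rceil$. Here $C_0$ is sufficiently large and depends only on the constant $\kappa$ of Section 4.

**State of a treatment.** Each treatment is either *ordinary* or a *reference*. It has a certificate, a correction sample $\mathcal I_a$, and a sealed block of observations that are not used until the block is full. Initially all treatments are ordinary, all samples are empty, and all certificates equal $(0,\{0\},1)$. Put
$$
(c_a,b_a)=\begin{cases}(\lceil\sqrt p\rceil,\ L^3)&\text{if $a$ is ordinary},\\ (p,\ 2L^6)&\text{if $a$ is a reference}.\end{cases}
$$

**Optimistic index.** With $z_i=\Pi_{E_a}X_i$, define
$$
W_a=L^4I+\sum_{i\in\mathcal I_a}z_iz_i^\top,\qquad \widehat\beta_a=\theta_a+W_a^{-1}\sum_{i\in\mathcal I_a}z_i(Y_i-X_i^\top\theta_a),
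$$
$$
w_a(x)=\max\{\eta_a,\ \|\Pi_{E_a}x\|_{W_a^{-1}}\},\qquad U_a(x)=x^\top\widehat\beta_a+b_aw_a(x).
$$

---

**Algorithm 1: Optimistic fusion.** For each patient $t$:

**Step 1.** Assign the treatment $a$ that maximizes $U_a(X_t)$, breaking ties by index.

**Step 2.** If $w_a(X_t)>\eta_a$, add the patient to $\mathcal I_a$. Otherwise add the patient to the sealed block of $a$, together with the set $\mathcal R=\{x:\text{Step 1 selects }a\text{ at }x\text{ and }w_a(x)=\eta_a\}$.

**Step 3.** If the block now has $N=L^{10}c_a\eta_a^{-2}$ patients, open it and compute (2).

- If $a$ is a reference, minimize $T$ over $\|\theta\|\le2$ and accept the minimizer.
- If $a$ is ordinary, minimize $T$ over those $\|\theta\|\le2$ that lie in $\theta_k+E_k$ for some reference $k$. Accept the minimizer if its value is at most $L^9Nc_a$. If it is larger, or if there is no reference, make $a$ a reference.

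**Step 4.** If a vector $\widehat\theta$ was accepted, replace the certificate by $(\widehat\theta,E,\eta_a/2)$ and empty $\mathcal I_a$. Here $E$ is spanned by eigenvectors of $G$ for its $\min(p,L^2)$ smallest eigenvalues. Empty the block whenever it has been opened.

---

Step 3 solves one convex least-squares problem for each candidate reference. Neither $K$ nor a separation parameter is an input.

## 4 Theoretical properties

Fix $\kappa\ge2$. The constants $C,c>0$ below depend only on $\kappa$.

**Assumption 1.** $\|\beta_a\|\le1$ for all $a$, $\mathbb EXX^\top=I$, and $P(|v^\top X|>u)\le\kappa e^{-u/\kappa}$ for all unit vectors $v$ and all $u>0$.

**Assumption 2.** Every subspace $E$ of dimension $d\ge1$ satisfies $P(\|\Pi_EX\|^2<d/\kappa)\le\kappa e^{-\sqrt d/\kappa}$.

The conditions on $P$ hold with an absolute $\kappa$ for all isotropic log-concave laws. Such laws have exponential tails, and $P(\|\Pi_EX\|\le u\sqrt d)\le u^{c\sqrt d}$ for small $u$ [16]. By the Hanson–Wright inequality [17], they also hold for independent standardized sub-Gaussian coordinates, including binary ones. An intercept may be appended in either case.

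**Theorem 1** (Oracle inequality). *Under Assumptions 1–2, Algorithm 1 satisfies*
$$
\mathbb ER_n\le C\Lambda^{12}\min_{1\le K\le M}\Big\{\sqrt{(Kp+M\sqrt p)\,n}+n\rho_K\Big\}.
$$
*With probability at least $1-1/n$, no two references have the same coefficient vector.*

The minimum covers every cut of every dendrogram of the treatments. For exact groups, the average regret can tend to zero even when the average number of patients per treatment is much smaller than $p$. The next result shows that the rate is optimal for each covariate distribution in the class.

**Theorem 2** (Lower bound for all designs). *Let $2\le K\le M$ and fix any $P$ allowed by Assumption 1. Every design and final rule, even if given $P$ and $K$, satisfy*
$$
\min\Big\{\sup\frac{\mathbb ER_n}{n},\ \sup\mathbb Er_n\Big\}\ge\frac{c}{\Lambda^3}\min\Big\{1,\sqrt{\frac{Kp+M\sqrt p}{n}}\Big\}.
$$
*The suprema are over models (1) with $\max_a\|\beta_a\|\le1$ and $\rho_K=0$. If $n\ge Mp$, they may be restricted to standard normal noise.*

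Any design has $\mathbb ER_n\le C\Lambda n$, so Theorems 1 and 2 determine both minimax rates up to logarithms. Ignorance of the groups is essentially free when $M\le K\sqrt p$. Beyond that point, checking treatments costs more than estimating their effects.

Call a design *nonadaptive* if its assignments depend only on covariates and independent randomization. This includes sampling under any fixed propensity score, as in [1].

**Theorem 3** (The value of one interim analysis). *Suppose Assumption 1 holds.*

*(a) Every nonadaptive design and final rule satisfy $\sup\mathbb Er_n\ge c\Lambda^{-1}\min\{1,\sqrt{Mp/n}\}$ over models with $\rho_2=0$ and standard normal noise.*

*(b) There is a design with one interim analysis, using neither $K$ nor $P$, for which $\mathbb Er_n\le C\Lambda^4\sqrt{(Kp+M\sqrt p)/n}$ whenever $\rho_K=0$. This remains true if an arbitrary unknown main effect $\mu_0(X_t)$ with $|\mu_0|\le1$ is added to (1).*

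The rate in (a) is that of separate regressions. No fusion estimator can improve it without further conditions, such as a lower bound on group sizes. Finally, the square-root cost is attainable without regular covariates.

**Theorem 4** (Arbitrary covariates). *Let $P$ be any law with finite second moments. Suppose that $|X^\top\beta_a|\le1$ almost surely for every $a$, and that $\rho_K=0$. There is a design using $P$ and $K$ such that, for an absolute constant $C$,*
$$
\mathbb ER_n\le C\sqrt{(K^2p+K^3M\sqrt p\,\Lambda)\,n}.
$$

## 5 Discussion

Unknown groups reduce the cost of a duplicate treatment from $p$ to $\sqrt p$, and no further. In the worst case this saving requires adaptive assignment. Its order can be attained while also minimizing the order of the participants' regret.

Several limitations remain. The logarithmic factors are large, and we make no claim about performance at practical sample sizes. Theorems 1 and 4 use exact integrals against $P$ and assume a linear main effect. The best dependence on $K$ in Theorem 4 is open.

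## References

[1] H. Ma, D. Zeng, Y. Liu. Learning individualized treatment rules with many treatments: A supervised clustering approach using adaptive fusion. *NeurIPS*, 2022.

[2] H. Ma, D. Zeng, Y. Liu. Learning optimal group-structured individualized treatment rules with many treatments. *JMLR*, 2023.

[3] K. Zhu, J. Chu, I. Lipkovich, W. Ye, S. Yang. Doubly robust fusion of many treatments for policy learning. arXiv:2505.08092.

[4] R. Ladhania, J. Spiess, L. Ungar, W. Wu. Personalized assignment to one of many treatment arms via regularized and clustered joint assignment forests. arXiv:2311.00577.

[5] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

[6] W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

[7] D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

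[8] D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*, 2022.

[9] C. Gentile, S. Li, G. Zappella. Online clustering of bandits. *ICML*, 2014.

[10] V. Thuot, A. Carpentier, C. Giraud, N. Verzelen. Clustering with bandit feedback: Breaking down the computation/information gap. *ALT*, 2025.

[11] K.-C. Li. Honest confidence regions for nonparametric regression. *Ann. Statist.*, 1989.

[12] Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 2010.

[13] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[14] W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

[15] D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.

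[16] G. Paouris. Small ball probability estimates for log-concave measures. *Trans. Amer. Math. Soc.*, 2012.

[17] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

[18] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.

[19] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

# Supplement

## A Additional details for the algorithm

Let $m=\lceil10\Lambda\rceil$, and write $\|\xi\|_m=(\mathbb E|\xi|^m)^{1/m}$ for a scalar random variable. We use two published inequalities.

**(I)** Martingale differences satisfy $\|\sum_jd_j\|_m^2\le(m-1)\sum_j\|d_j\|_m^2$ [18].

**(II)** Suppose that $z_i$ is determined before $\epsilon_i$ is drawn and that the noise is as in (1). Put $W=L^4I+\sum_iz_iz_i^\top$. With probability at least $1-e^{-L}$, at all times, $\|\sum_iz_i\epsilon_i\|_{W^{-1}}^2\le\log\det(L^{-4}W)+2L$ [19, Theorem 1].

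### A.1 Concentration of the block statistic

**Lemma 1.** *Suppose Assumption 1 holds. Let $(X_i,Y_i)$, $i\le N$, be independent, with $X_i\sim P(\cdot\mid\mathcal R_i)$ and $P(\mathcal R_i)\ge e^{-4\Lambda}$. Suppose that $|Y_i|\le1+|X_i^\top\beta_{a_i}|+|\epsilon_i|$ for fixed treatments $a_i$ and noise as in (1). Put $Z=S-\mathbb ES$. For each unit vector $v$,*
$$
\mathbb E(v^\top X_i)^2\le L^2,\qquad \|v^\top Z\|_m\le e^{-1}L^3\sqrt N,\qquad \big\|\,\|Z\|^2-Q\,\big\|_m\le e^{-1}L^5N\sqrt p.
$$
*In particular, each of $|v^\top Z|\le L^3\sqrt N$ and $|\|Z\|^2-Q|\le L^5N\sqrt p$ fails with probability at most $e^{-10\Lambda}$.*

*Proof.* Conditioning on $\mathcal R_i$ increases an $L_{2m}$ norm by at most the factor $e^{2\Lambda/m}\le2$. Hence $\|v^\top X_i\|_{2m}$ and $\|Y_i\|_{2m}$ are at most $C\Lambda$. Write $Y_iX_i=\mu_i+\zeta_i$ with $\mu_i=\mathbb EY_iX_i$. Then $\|\mu_i\|$ and $\|v^\top\zeta_i\|_m$ are at most $C\Lambda^2$.

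Let $Z_j=\sum_{i\le j}\zeta_i$. By (I), $\|v^\top Z_j\|_m\le C\Lambda^{5/2}\sqrt N$. Minkowski's inequality, applied to the squared coordinates, bounds the $L_m$ norm of $\|Z_j\|$ by $C\Lambda^{5/2}\sqrt{Np}$. Now
$$
\|Z\|^2-Q=2\sum_j\zeta_j^\top Z_{j-1}-\sum_i(2\mu_i^\top\zeta_i+\|\mu_i\|^2).
$$
By independence, $\|\zeta_j^\top Z_{j-1}\|_m\le C\Lambda^{9/2}\sqrt{Np}$. Thus (I) bounds the first sum in $L_m$ by $C\Lambda^5N\sqrt p$. The second is bounded by $C\Lambda^4N$. Take $C_0$ large and apply Markov's inequality. □

### A.2 Sealed observations form an independent sample

At each time, Steps 1–2 partition $\mathbb R^p$ into $2M$ cells according to the treatment and the use of the observation. The trial can be generated by first drawing the cell, and then drawing $(X_t,Y_t)$ conditionally on it.

For a sealed patient, postpone the second draw until the block is opened or the trial ends. Nothing uses that observation in the meantime, so the joint law is unchanged. When a block is opened, condition on everything drawn so far. Its sets $\mathcal R_i$ and all current certificates are then fixed. Its observations are independent, with $X_i\sim P(\cdot\mid\mathcal R_i)$ and $\mathbb ES=G\beta_a$.

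## B Proof of theorems

### B.1 Proof of Theorem 1

An opened block has at least $\eta_a^{-2}$ patients. Each opening either halves $\eta_a$ or makes $a$ a reference, and the latter happens at most once. Each treatment therefore has at most $L$ certificates and at most $L$ blocks.

Let $\mathcal E$ be the event that the following hold throughout the trial.

(a) $|X_t^\top v|\le L\|v\|$ whenever $v$ is a difference $\beta_a-\beta_k$, a current vector $\Pi_{E_a^\perp}(\beta_a-\theta_a)$, or a member of a chosen orthonormal basis of a current $E_a$.

(b) The bound in (II) holds for every correction sample.

(c) Every stored set $\mathcal R$ has probability at least $e^{-4\Lambda}$.

(d) Whenever a block of a treatment $a$ is opened, $Z=S-G\beta_a$ satisfies
$$
|\|Z\|^2-Q|\le L^5N\sqrt p,\qquad \|Z\|^2\le L^6Np,\qquad \|\Pi_{F_k}Z\|^2\le2L^8N\quad\text{for all }k.
$$
Here $F_k=G\big(\operatorname{span}(\beta_a-\theta_k)+E_k\big)$, which has dimension at most $L^2+1$.

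The vectors in (a) are determined before $X_t$ is drawn. For large $C_0$, union bounds show that (a) and (b) each fail with probability at most $e^{-3\Lambda}$. Event (c) fails with probability at most $nMe^{-4\Lambda}$. For blocks satisfying (c), use Section A.2 and apply Lemma 1 to orthonormal bases of $\mathbb R^p$ and of each $F_k$. The total failure probability is at most $n(1+p+Mp)e^{-10\Lambda}$. Hence $\mathbb P(\mathcal E^c)\le4e^{-3\Lambda}\le1/n$. We prove four claims on $\mathcal E$.

**(1) Every certificate is valid.** This is clear initially. Consider an opened block of $a$, and put $h=G(\beta_a-\theta)$, so that $S-G\theta=h+Z$.

Suppose $a$ is ordinary and $\theta\in\theta_k+E_k$. Then $h\in F_k$, so $2|h^\top Z|\le\|h\|^2/2+4L^8N$. Therefore
$$
\big|T(\theta)-\|h\|^2\big|\le\tfrac12\|h\|^2+5L^8Nc_a. \tag{4}
$$
An accepted vector thus has $\|h\|^2\le4L^9Nc_a$. If $a$ is a reference, comparison of the minimizer with $\beta_a$ gives $\|h\|\le2\|Z\|$, and the same bound follows.

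If $p\le L^2$, the new subspace is $\mathbb R^p$ and (3) is trivial. Otherwise it has dimension $L^2$. By (c) and Assumption 2,
$$
P(\|\Pi_EX\|^2<L^2/\kappa\mid\mathcal R_i)\le\kappa e^{4\Lambda-L/\kappa}\le\tfrac12.
$$
Thus $\operatorname{tr}(\Pi_EG)\ge NL^2/(2\kappa)$. Since $E$ carries the smallest eigenvalues, every eigenvalue of $G$ on $E^\perp$ is at least $N/(2\kappa)$. Consequently
$$
\|\Pi_{E^\perp}(\beta_a-\widehat\theta)\|^2\le\frac{16\kappa^2L^9c_a}{N}=\frac{16\kappa^2\eta_a^2}{L}\le\frac{\eta_a^2}{4}.
$$

**(2) For all $a$ and $t$,**
$$
|X_t^\top(\widehat\beta_a-\beta_a)|\le L^3w_a(X_t). \tag{5}
$$
Fix a certificate of $a$. By (a), $\|z_i\|^2\le L^4$. Hence all widths are at most one, and $\log\det(L^{-4}W_a)\le L^2\log(1+n)\le L^3$. A correction patient with width $w_i$ multiplies $\det W_a$ by $1+w_i^2$. Since $w_i>\eta_a$ and $w_i^2\le2\log(1+w_i^2)$,
$$
|\mathcal I_a|\eta_a^2\le\sum_{i\in\mathcal I_a}w_i^2\le2L^3. \tag{6}
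$$
Put $u=\Pi_{E_a}(\beta_a-\theta_a)$, so $\|u\|\le3$. By validity and (a),
$$
Y_i-X_i^\top\theta_a=z_i^\top u+\delta_i+\epsilon_i,\qquad |\delta_i|\le L\eta_a.
$$
We have $\|\sum_iz_i\delta_i\|_{W_a^{-1}}^2\le\sum_i\delta_i^2\le2L^5$. Together with (b), this gives
$$
\|\widehat\beta_a-\theta_a-u\|_{W_a}\le3L^2+\sqrt{2L^5}+\sqrt{L^3+2L}\le L^3/2.
$$
The left side of (5) is therefore at most $(L^3/2)\|\Pi_{E_a}X_t\|_{W_a^{-1}}+L\eta_a$, which proves the claim.

**(3) Suppose that an ordinary treatment $a$ opens a block, and that some reference $k$ has $\|\beta_a-\beta_k\|\le\eta_a/L^3$. Then the block is accepted.**

The last patient in the block had $w_a(X_t)=\eta_a$ and $U_a(X_t)\ge U_k(X_t)$. By (5),
$$
X_t^\top\beta_a+2L^3\eta_a\ge X_t^\top\beta_k+L^6\eta_k.
$$
Using (a), we obtain $\eta_k\le3\eta_a/L^3$. Now let
$$
\theta^\circ=\beta_k-\Pi_{E_k^\perp}(\beta_k-\theta_k).
$$
This vector lies in $\theta_k+E_k$, has norm at most $2$, and is within $4\eta_a/L^3$ of $\beta_a$. Lemma 1 gives $G\preceq L^2NI$, so
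$$
\|G(\beta_a-\theta^\circ)\|^2\le16N^2\eta_a^2/L^2=16L^8Nc_a.
$$
By (4), $T(\theta^\circ)\le29L^8Nc_a\le L^9Nc_a$. In particular, two identical treatments never both become references.

**(4) The regret bound holds.** By (5), every index is at least the corresponding mean outcome. The regret of patient $t$ is thus at most $3L^6w_t$, where $w_t=w_{A_t}(X_t)$.

Fix $K$ and a partition attaining $\rho_K$. Call a reference *late* if another member of its group became a reference earlier. By claim (3), a late reference has $\eta_a<L^3\rho_K$. Its sealed patients contribute at most $L^3\rho_K$ each to $\sum_tw_t$.

For all other patients, we bound $\sum_tw_t^2$. Correction patients contribute at most $2L^4M$ by (6). Each block contributes at most $L^{10}c_a$. Ordinary blocks therefore contribute at most $L^{11}M\lceil\sqrt p\rceil$, and blocks of references that are not late contribute at most $L^{11}Kp$. By Cauchy–Schwarz,
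$$
R_n\le3L^6\Big(\sqrt{L^{11}(Kp+3M\sqrt p)\,n}+L^3n\rho_K\Big)\quad\text{on }\mathcal E.
$$
Finally, $R_n\le2\sum_t\|X_t\|$ always, so $\mathbb E[R_n\mathbf 1_{\mathcal E^c}]\le2n\sqrt{p\,\mathbb P(\mathcal E^c)}\le2$. □

### B.2 Proof of Theorem 2

We construct priors under which every decision $t\le n+1$ has large expected regret. Decision $n+1$ represents the final rule.

Each nonzero coefficient vector will have law $N(0,\tau I)$, with $\tau=\varepsilon^2/p$ and $\varepsilon\le1/L$. Some vector has norm above one with probability at most $2Mpe^{-L^2/2}$. By Cauchy–Schwarz, this event contributes at most $\varepsilon e^{-L}$ to the Bayes regret of a decision. This is negligible in the bounds below. We also use $\mathbb E\|X\|\ge c\sqrt p$, which follows from $\mathbb E\|X\|^2=p$ and $\mathbb E\|X\|^4\le Cp^2$.

**(1) The cost of estimation.** Fix $K$ nonempty groups with independent coefficient vectors and standard normal noise. Take $\varepsilon^2=L^{-2}\min(1,Kp/n)$.

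Condition on $X_t=x\ne0$ and put $v=x/\|x\|$. The mean outcomes of the groups at $x$ are $\sqrt\tau\|x\|\xi_k$, with independent standard normal $\xi_k$. Let $\hat k$ be the chosen group. Given all coefficients, define
$$
I_k=\mathbb E\sum_{i<t}\mathbf 1\{A_i\text{ is in group }k\}(v^\top X_i)^2,\qquad\text{so that}\quad\sum_kI_k\le n.
$$
Replace $\xi_k$ by $z$, keeping all other coordinates fixed. By the chain rule and Pinsker's inequality, the law of the history changes in total variation by at most
$$
\tfrac12|z-\xi_k|\sqrt{\tau I_k}. \tag{7}
$$

Choose $h<h'$ with normal upper tail probabilities $1/(4K)$ and $0.9/(4K)$. The normal hazard at $u\ge0$ is at most $u+1$, so $h'-h\ge1/L$. Draw $z$ independently from the normal law conditioned on $z\ge h$. Then $\mathbb E(z-\xi_k)^2\le L$. By (7) and Cauchy–Schwarz,
$$
\sum_k\mathbb P(\hat k=k\mid\xi_k\ge h)\le1+\tfrac12\sqrt{\tau LKn}\le1+K/10.
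$$
Thus $\mathbb P(\xi_{\hat k}\ge h)\le0.15$. On the other hand, $\mathbb P(\max_k\xi_k\ge h')\ge1-e^{-0.225}>0.2$. The Bayes regret is at least $0.05\sqrt\tau\,\mathbb E\|X\|/L\ge c\varepsilon/L$.

If $M\le L$, then $M\sqrt p\le LKp$ and this proves the theorem. Assume from now on that $M>L$.

**(2) The cost of testing.** Put $N=\lceil Ln/M\rceil$ and $\varepsilon^2=L^{-4}\min(1,\sqrt p/N)$. Choose $a^*$ uniformly. Give it a coefficient vector from $N(0,\tau I)$ and normal noise of variance
$$
\sigma^2(x)=\max(1-\tau\|x\|^2,\ 1/2).
$$
All other treatments have coefficient zero and standard normal noise. Let $\mathbb P_a$ be the law of the data given $a^*=a$, with the coefficient integrated out. Let $\mathbb P_0$ be the law when all outcomes are standard normal.

Under $\mathbb P_a$, the posterior of $\beta_a$ has covariance $\Omega=(\tau^{-1}I+J)^{-1}$ and mean $\mu=\Omega s$, where
$$
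J=\sum_i\frac{X_iX_i^\top}{\sigma^2(X_i)},\qquad s=\sum_i\frac{Y_iX_i}{\sigma^2(X_i)}.
$$
These sums run over earlier recipients of $a$. If $\tau\|x\|^2\le1/2$, the predictive law at $x$ is $N(\mu^\top x,1-\omega)$, where
$$
0\le\omega=x^\top(\tau I-\Omega)x\le\min(1/2,\ \tau^2x^\top Jx).
$$
The Kullback–Leibler divergence from $N(0,1)$ to this law is at most $(\mu^\top x)^2+\omega^2$.

Stop recording data just before the outcome of the first recipient of $a$ who either is recipient number $N+1$ or violates one of
$$
\|x\|\le L\sqrt p,\qquad |\mu^\top x|\le L\|\mu\|,\qquad |X_i^\top x|\le L\|X_i\|\ \text{ for all earlier }i.
$$
Under $\mathbb P_0$, a violation has probability at most $1/L$. Averaged over $a$, the probability of more than $N$ recipients is at most $n/(MN)\le1/L$.

Put $b=\tau^2N^2pL^4\le L^{-4}$. Before stopping, $\tau\|x\|^2\le1/2$, $\omega\le2b/N$ and $(\mu^\top x)^2\le L^2\tau^2\|s\|^2$. Under $\mathbb P_0$, the stopped sum $s$ is a martingale, and $\mathbb E\|s\|^2\le4NL^2p$ after any number of recipients. The chain rule bounds the divergence between the stopped records by $4b+4b^2$. Their total variation distance is therefore at most $1/L$.

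The event that recording stops before time $t$ or that $A_t=a$ is determined by the stopped record. Averaging its probability over $a$ gives
$$
\mathbb P(A_t=a^*)\le1/M+3/L\le4/L.
$$
Let $f=X_t^\top\beta_{a^*}$. Then $\mathbb Ef^2=\varepsilon^2$ and $\mathbb Ef_+\ge c\varepsilon$. The Bayes regret is at least
$$
\mathbb E[f_+\mathbf 1\{A_t\ne a^*\}]\ge c\varepsilon-2\varepsilon/\sqrt L\ge c\varepsilon/2.
$$
Since $\varepsilon^2\ge\min(1,M\sqrt p/n)/(2L^5)$, the two priors together give the stated bound.

If $n\ge Mp$, take $\sigma^2\equiv1$ instead. The predictive variance then exceeds one by at most $\tau L^2p$. Its total contribution to the divergence is at most $N\tau^2L^4p^2=bp/N\le b$, and the same argument applies. □

### B.3 Proof of Theorem 3

**(a)** Choose $a$ uniformly, draw $\beta_a\sim N(0,\tau I)$, and set all other coefficients to zero. Take $\varepsilon^2=\tau p=L^{-2}\min(1,Mp/n)$. The norm constraint is handled as in Section B.2.

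Fix the new patient's covariates $x\neq0$ and write $x^\top\beta_a=\sqrt\tau\|x\|\xi$. Define $I_a$ as in (7), counting recipients of $a$. Because the design is nonadaptive, $I_a$ does not depend on the coefficients, and its average over $a$ is at most $n/M$.

Couple $\xi$ with $-\xi$. By (7), the laws of the data given $\xi\ge1$ and given $\xi\le-1$ have average total variation distance at most $2\sqrt{\tau n/M}\le1/2$. In the first case, omitting $a$ costs at least $\sqrt\tau\|x\|$. In the second, choosing $a$ costs at least as much. The Bayes regret is at least $\frac12\mathbb P(\xi\ge1)\sqrt\tau\,\mathbb E\|X\|\ge c\varepsilon$.

**(b)** Every rule has regret at most $2\mathbb E\max_a|X^\top\beta_a|\le C\Lambda$, so assume $n\ge2M$. First give each treatment to $N=\lfloor n/(2M)\rfloor$ patients, without regard to covariates. Compute its sums $S_a,Q_a$ from (2), and put
$$
T_{ab}=\frac{\|S_a-S_b\|^2-Q_a-Q_b}{N^2},\qquad s=\frac{6L^6\sqrt p}{N}.
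$$
The main effect cancels in $\mathbb E(S_a-S_b)=N(\beta_a-\beta_b)$. Apply Lemma 1 to these $2N$ observations, reversing the signs of the outcomes for $b$. With probability at least $1-2M^2e^{-10\Lambda}$, all pairs satisfy
$$
\big|T_{ab}-\|\beta_a-\beta_b\|^2\big|\le\tfrac12\|\beta_a-\beta_b\|^2+s.
$$
Go through the treatments in order, keeping $a$ if $T_{ab}>s$ for every previously kept $b$. On this event, at most $K$ are kept, and each $\beta_a$ is within $2\sqrt s$ of a kept vector $\beta_{k(a)}$.

Give each kept treatment the largest possible common number $N'$ of the remaining patients, so $N'\ge\lfloor n/(2K)\rfloor$. Let $S_k'$ be its new sum, and let $\widehat D(x)$ maximize $x^\top S_k'$ over kept $k$. With $Z_k'=S_k'-\mathbb ES_k'$, the regret at $x$ is at most
$$
\max_a|x^\top(\beta_a-\beta_{k(a)})|+2\max_k|x^\top Z_k'|/N'.
$$
The expected maximum of at most $M$ variables is at most $M^{1/m}\le2$ times their largest $L_m$ norm. Assumption 1 and Lemma 1 therefore bound the expected regret by $C\Lambda\sqrt s+CL^3\sqrt{p/N'}$. The failure event contributes at most $C/n$. □

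### B.4 Proof of Theorem 4

We refine a partition of the treatments in phases, using inverse-gap sampling as in [7, 8]. Phase $j\ge0$ has accuracy $\varepsilon=2^{-j}$ and vectors $\theta_a$ that are constant on clusters. Initially there is one cluster and all $\theta_a=0$. Define
$$
g_a(x)=\max_bx^\top(\beta_b-\beta_a),\qquad \hat g_a(x)=\max_bx^\top(\theta_b-\theta_a),
$$
$$
\Delta(x)=\max_a\{|x^\top(\theta_a-\beta_a)|-g_a(x)/4\}\ge0.
$$
The largest true and estimated means at $x$ differ by at most $\Delta(x)$. Hence
$$
\tfrac34g_a-2\Delta\le\hat g_a\le\tfrac54g_a+2\Delta. \tag{8}
$$

A *probe* of $a$ uses one patient. Toss a coin with heads probability $\pi_a(X)=\varepsilon/(\varepsilon+\hat g_a(X))$. Assign $a$ on heads, and a treatment with estimated gap zero on tails. By (8), the expected regret of a probe is at most $\frac43(\varepsilon+2\mathbb E\Delta)$.

Let $\Sigma_a=\mathbb E[\pi_a(X)XX^\top]$, which is constant on clusters. Inverses below are taken on its range, which contains $X$ almost surely. The probe vector $\mathbf 1\{\text{heads}\}Y\Sigma_a^{-1/2}X$ has mean $\gamma_a=\Sigma_a^{1/2}\beta_a$ and second moment matrix at most $2I$.

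**Refinement.** Put $\ell=\lceil40\Lambda\rceil$. Probe every treatment in $2\ell$ batches of size $N$. For $a,b$ in the same cluster, form the differences of their batch means, and take inner products in $\ell$ disjoint pairs.

Each product has mean $d^2=\|\gamma_a-\gamma_b\|^2$ and variance at most $8d^2/N+16p/N^2$. By Chebyshev's inequality, it is within $d^2/2+s$ of its mean with probability at least $3/4$, where $s=24\sqrt p/N$. By Hoeffding's inequality, the median has this property except with probability $e^{-5\Lambda}$.

Join $a$ and $b$ if their median is at most $s$, and take the connected components as the new clusters. While all medians are accurate, identical treatments stay together, so there are at most $K$ clusters. Joined treatments have $d\le2\sqrt s$. There are at most $K$ distinct coefficient vectors, so any two members of a new cluster have $d\le2K\sqrt s$.

**Estimation.** Probe one member of each new cluster $N'$ times, still using the old $\pi_a$. For all members $a$, let $\theta_a'$ be $\Sigma_a^{-1/2}$ times the mean probe vector. Add unused probes so that this part has exactly $KN'$ patients. If there are more than $K$ clusters, continue arbitrarily.

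With $f_a(x)=x^\top(\theta_a'-\beta_a)$,
$$
\mathbb E[\pi_af_a^2]\le8K^2s+4p/N'\le\varepsilon^2/(20K)
$$
for $N=\lceil CK^3\sqrt p/\varepsilon^2\rceil$ and $N'=\lceil CKp/\varepsilon^2\rceil$.

**Induction.** In the following expectations, include the indicator that all medians computed so far are accurate. We claim that $\mathbb E\Delta\le\varepsilon$ in every phase. This holds initially. By the arithmetic–geometric mean inequality and (8),
$$
|f_a|\le\frac{\varepsilon+\hat g_a}{20}+\frac{5f_a^2}{\varepsilon+\hat g_a}\le\frac{g_a}{4}+\frac{\varepsilon+2\Delta}{20}+\frac{5\pi_af_a^2}{\varepsilon}.
$$
There are at most $K$ distinct functions $\pi_af_a^2$. Bounding their maximum by their sum shows that the next error function satisfies $\mathbb E\Delta'\le3\varepsilon/20+\varepsilon/4\le\varepsilon/2$.

Put $H=K^2p+K^3M\sqrt p\,\Lambda$. Phase $j$ has deterministic length at most $CH4^j$ and expected regret at most $4\cdot2^{-j}$ per patient. Phases with $2^{-j}\ge\sqrt{H/n}$ contribute at most $C\sqrt{Hn}$, and the others contribute at most $4\sqrt{Hn}$. Some median is inaccurate with probability at most $nM^2e^{-5\Lambda}$. Since $R_n\le2n$, this event contributes at most $2$. □
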